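# On the Stability of Riemannian Stochastic Approximation Schemes: The Exact Step-Size Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the iterates of a Riemannian stochastic approximation scheme remain bounded, for oracles of linear growth. In Euclidean space the Robbins–Monro conditions suffice. In negative curvature they do not. For non-increasing step-sizes with partial sums $\Gamma_n$, and oracles growing at rate $L$, the missing condition is shown to be $\sum_n e^{-L\Gamma_n}=\infty$. It is sufficient on every complete manifold with curvature bounded below. It is necessary on every non-flat Hadamard manifold with a compact quotient, including hyperbolic spaces and positive definite matrices.

Instability is not confined to worst-case oracles. On every non-flat symmetric Hadamard manifold, fixed step-size stochastic gradient descent with Gaussian noise has no stationary distribution, for any step-size and any strongly convex objective with linearly growing gradient. Finally, the noisy scheme for the Riemannian barycenter on these spaces converges almost surely if and only if $\sum_n\Gamma_ne^{-\Gamma_n}=\infty$.

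## 1 INTRODUCTION

This paper concerns the stability of Stochastic Approximation (SA) on a complete Riemannian manifold $\Theta$. Given a vector field $h$ which can only be evaluated with noise, the problem is to

$$\text{find }\theta\in\Theta\text{ such that }h(\theta)=0.\tag{1}$$

The basic method is the recursion

$$\theta_{n+1}=\mathrm{Exp}_{\theta_n}\{\eta_{n+1}H_{\theta_n}(X_{n+1})\},\qquad \mathbb E[H_\theta(X_1)]=h(\theta),\tag{2}$$

where the $X_n$ are i.i.d. and the oracle $H$ is measurable. When $h=-\mathrm{grad}\,f$, this is Stochastic Gradient Descent (SGD). In Euclidean space, for an inward-pointing oracle of linear growth, the conditions

$$\textstyle\sum_n\eta_n=\infty,\qquad\sum_n\eta_n^2<\infty\tag{3}$$

give both boundedness and convergence of the iterates (Robbins and Monro, 1951; Robbins and Siegmund, 1971).

On manifolds, boundedness is usually assumed or enforced (Zhang and Sra, 2016; Tripuraneni et al., 2018). Bonnabel (2013) proves it on Hadamard manifolds after dividing the step by a curvature-dependent function. Karimi et al. (2022) prove it for (2) when $h$ is bounded, which excludes strongly convex objectives.

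Our starting point is the work of Durmus, Jiménez, Moulines and Said (2021), who seek to remove boundedness assumptions for fixed step-sizes. They require a Lyapunov function with Lipschitz gradient. They observe that the squared distance does not qualify, and they rescale the oracle to treat barycenters of unbounded distributions. This leaves open whether the unmodified scheme is stable under the Euclidean hypotheses.

We answer this question. With $\Gamma_n=\eta_1+\dots+\eta_n$ and $L$ the growth rate of the oracle, negative curvature adds exactly one condition to (3), for non-increasing step-sizes:

$$\textstyle\sum_n\exp(-L\Gamma_n)=\infty.\tag{4}$$

The contributions are the following.

1. Condition (4) implies stability on every complete manifold with curvature bounded below (Theorem 1).
2. It is necessary on Hadamard manifolds with curvature bounded away from zero, and on all non-flat Hadamard manifolds with a compact quotient. We also find the exact condition when the curvature decays like a power of the distance (Theorem 2, Corollary 3).
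3. With Gaussian noise, fixed step-size SGD has no stationary distribution on any non-flat symmetric Hadamard manifold, for any strongly convex objective with linearly growing gradient (Theorem 4).
4. Stability limits the rate of plain SGD to $n^{-2\lambda/L}$ instead of $1/n$, when the convexity constant satisfies $2\lambda<L$ (Corollary 6).
5. For the barycenter problem with Gaussian noise, we characterize the step-sizes that give almost sure convergence (Theorem 8).

The mechanism is geometric. In negative curvature, a long step of length $s$ which misses the direction of the solution by a fixed angle increases the distance to the solution by $s-O(1)$. This happens even along a descent direction. Far from the solution, the distance can therefore follow the recursion $r_n=(1+L\eta_n)r_{n-1}-D$, which has solutions tending to $+\infty$ precisely when (4) fails.

In Euclidean space, explicit schemes are known to be transient for superlinear drifts (Roberts and Tweedie, 1996), whereas the drift here is linear. Armstrong and King (2020) study the recurrence of Markov chains in negative curvature when the increments have bounded moments. Hamilton and Moitra (2021) and Criscitiello and Boumal (2022) use negative curvature to prove lower bounds on oracle complexity. Bharath et al. (2023) run Langevin schemes on non-compact manifolds by discarding trajectories that leave a ball. A recent preprint (arXiv:2612.08072) treats the stability of implicit and explicit steps for attractive and repulsive distance losses. To our knowledge, neither (4) nor Theorem 4 appears in this literature.

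**Notations.** The Riemannian distance is $\rho$. We fix $o\in\Theta$ and set $r(\theta)=\rho(o,\theta)$ and $r_n=r(\theta_n)$. The unit vector $u(\theta)$ is a Borel choice of initial velocity of a minimizing geodesic from $\theta$ to $o$, with $u(o)=0$. On a Hadamard manifold, $r(\theta)u(\theta)=\mathrm{Exp}_\theta^{-1}(o)$.

We write $H_\theta$ for $H_\theta(X_1)$, and $\Pi_n(\ell)=\prod_{j\le n}(1+\ell\eta_j)$. Under (3), $\Pi_n(\ell)e^{-\ell\Gamma_n}$ lies between a positive constant and $1$. A function $f$ is $\lambda$-strongly convex if $f(\gamma(t))-\lambda t^2/2$ is convex for every unit-speed geodesic $\gamma$. The point $\theta_0$ is deterministic, and the scheme is *stable* if $\sup_nr_n<\infty$ almost surely.

## 2 STABILITY ANALYSIS FOR DECREASING STEP-SIZES

The proofs for this section are in Appendix A.

### 2.1 A Sufficient Condition

We consider the following assumptions, where $\beta\in[0,1]$ and $L>0$.

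**RM.** The step-sizes are positive, non-increasing, and satisfy (3).

**A1($\beta$).** $\Theta$ is complete and connected. For some $\kappa>0$, the sectional curvatures at each $\theta$ are at least $-\kappa^2(1+r(\theta))^{2\beta-2}$.

The main case is A1(1), which says that the curvature is bounded below. Put $g(\theta)=r(\theta)\langle h(\theta),u(\theta)\rangle$.

**H1($L$).** There are $R_0,\sigma,C_1>0$ such that for every $\theta$:

- (i) $g(\theta)\ge0$ if $r(\theta)\ge R_0$;
- (ii) $\mathbb E\|H_\theta\|^2\le\sigma^2+C_1g(\theta)_+$;
- (iii) $\mathbb E\|H_\theta\|\le\sigma+Lr(\theta)$.

Conditions (i) and (ii) are the classical Lyapunov conditions for $r^2/2$, and require no convexity. Condition (ii) implies (iii) with $L=C_1$, so (iii) only records the growth rate. For example, let $f$ be strongly convex with minimizer $o$ and $\|\mathrm{grad}\,f\|\le Mr$. If the variance of the oracle is at most $\sigma_0^2+\sigma_1^2\|h\|^2$, then SGD satisfies H1($L$) with $L=M(1+\sigma_1^2)^{1/2}$.

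**Theorem 1.** *Assume RM, A1($\beta$), H1($L$) and*

$$\textstyle\sum_n\exp(-\beta L\Gamma_n)=\infty.\tag{5}$$

*Then (2) is stable for every $\theta_0$. If in addition $\inf\{g(\theta):\varepsilon\le r(\theta)\le1/\varepsilon\}>0$ for every $\varepsilon\in(0,1)$, then $\theta_n\to o$ almost surely.*

For $\beta=0$, which covers Euclidean space, (5) always holds.

The proof also shows how to avoid (5) by changing the scheme. If the step-size $\eta_{n+1}$ is divided by $1+\eta_{n+1}^{1/2}\rho(\theta_0,\theta_n)$, stability holds under RM, A1(1) and H1($L$) alone.

### 2.2 Necessity

Now let $\beta\in(0,1]$.

**A2($\beta$).** $\Theta$ is a Hadamard manifold of dimension at least $2$, and one of the following holds.

- (i) For some $a>0$, the sectional curvatures at each $\theta$ are at most $-a^2(1+r(\theta))^{2\beta-2}$.
- (ii) $\beta=1$, and $\Theta$ is not flat and covers a compact Riemannian manifold.

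By Borel (1963), case (ii) contains every non-flat symmetric Hadamard manifold. In particular, it contains the positive definite matrices of any size at least $2$, with the affine-invariant metric.

**Theorem 2.** *Assume A2($\beta$), and let $0<\lambda<L$. There is an oracle with $h=-\mathrm{grad}(\lambda r^2/2)$ and $\|H_\theta\|\le Lr(\theta)$ which has the following property. Whenever RM holds and (5) fails, there are $\theta_0$ and $c>0$ such that, for every realization of the noise,*

$$r_n\ge c\,e^{L\Gamma_n}\quad\text{for all }n.$$

This oracle satisfies H1($L$), with $g=\lambda r^2$. The two theorems thus give a characterization.

**Corollary 3.** *Assume RM, A1($\beta$) and A2($\beta$). The scheme (2) is stable for every oracle satisfying H1($L$) and every $\theta_0$ if and only if (5) holds. In particular, on a Hadamard manifold with a compact quotient, RM suffices if the manifold is flat, and the exact condition is (4) otherwise.*

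Condition (4) depends neither on the dimension nor on the size of the curvature. It is also unaffected by changing finitely many step-sizes. For $\eta_n=c/(n+n_0)$, it reads $cL\le1$. It fails for all the sequences $cn^{-\alpha}$, $1/2<\alpha<1$, that are used for averaging (Polyak and Juditsky, 1992; Tripuraneni et al., 2018).

## 3 TRANSIENCE UNDER NON-DEGENERATE NOISE

Theorem 2 constructs one unstable oracle. We now show that, once the noise has a Gaussian component, instability is the rule. The proofs are in Appendix B.

**A3.** $\Theta=\mathbb R^k\times\Theta_0$, with $k\ge0$ and $\dim\Theta_0\ge2$. The factor $\Theta_0$ is either (i) a symmetric space of non-compact type, or (ii) a Hadamard manifold with curvature at most $-a^2<0$.

Every non-flat symmetric Hadamard manifold satisfies A3. For positive definite matrices, $k=1$ and $\Theta_0$ consists of the matrices of determinant one.

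**MD1.** $H_\theta=h(\theta)+e_\theta+\varsigma Z_\theta$, where $\varsigma>0$, $Z_\theta$ is a standard Gaussian vector of $\mathrm T_\theta\Theta$ independent of $e_\theta$, and $\sup_\theta\mathbb E\|e_\theta\|^2<\infty$.

Durmus et al. (2021) suggest adding Gaussian noise to make the chain irreducible. The geodesic Langevin algorithm is the case $e_\theta=0$, $\varsigma=(2/\eta)^{1/2}$.

**Theorem 4.** *Assume A3 and MD1, and let $\eta_n=\eta>0$ be any fixed step-size.*

*(a) If $k=0$ and $\|h(\theta)\|\to\infty$ as $r(\theta)\to\infty$, then $r_n\to\infty$ almost surely, for every $\theta_0$.*

*(b) Let $k$ be arbitrary and $h=-\mathrm{grad}\,f$, where $f$ is strongly convex and $\|\mathrm{grad}\,f\|\le\sigma+Lr$. Then $r_n\to\infty$ with positive probability, for every $\theta_0$.*

*In both cases, the chain has no stationary distribution.*

This does not contradict the bounds of Durmus et al. (2021, Corollary 9). It shows that their hypotheses, strong convexity and a globally Lipschitz gradient, cannot hold together on these manifolds. For the hyperbolic plane, this incompatibility is due to Hamilton and Moitra (2021). Theorem 4 adds that the conclusion itself fails, so no other Lyapunov function can recover it.

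**Theorem 5.** *Assume A3 with $k=0$, MD1, RM, and $\lambda r\le\|h\|\le\sigma+Lr$ with $\lambda>0$. There is $c_0\in(0,1]$, depending only on $\Theta$ and equal to $1$ under A3-(ii), with the following property. If $\sum_n\Gamma_ne^{-c_0\lambda\Gamma_n}<\infty$, then $r_n\to\infty$ with positive probability, for every $\theta_0$.*

This applies to all the step-sizes $cn^{-\alpha}$, $1/2<\alpha<1$. Both theorems are qualitative. For small steps started near the solution, escape may be too rare to appear in a simulation.

## 4 APPLICATION TO SGD

The proofs for this section are in Appendix C.

**The Best Rate for Strongly Convex Functions.** Consider the oracles such that, for some $\sigma\ge0$,

$$g\ge\lambda r^2,\qquad\mathbb E\|H_\theta\|^2\le\sigma^2+L^2r(\theta)^2.\tag{6}$$

In Euclidean space, $\eta_n=1/(\lambda n)$ gives $\mathbb E\,r_n^2=O(1/n)$ on this class, for every $L$.

**Corollary 6.** *Assume A1(1), A2(1) and $L>2\lambda>0$.*

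*(a) If $\eta_n=1/(Ln)$, then $r_n^2=O(n^{-2\lambda/L})$ almost surely, for every oracle satisfying (6).*

*(b) Suppose that RM holds, $\lambda\eta_1<1$, and (2) is stable for every oracle satisfying (6) and every $\theta_0$. Then exact gradient descent on $\lambda r^2/2$ satisfies $\limsup_nn^{2\lambda/L+\varepsilon}r_n^2=\infty$, for all $\varepsilon>0$ and $\theta_0\ne o$.*

**Exact Gradients.** The threshold $cL=1$ for the step-sizes $c/n$ persists without any noise.

**Proposition 7.** *Let $\Theta$ be the hyperbolic plane and $0<\lambda<L'<L$. Let the step-sizes be non-increasing with $\sum_n\Pi_n(L')^{-1}<\infty$; for instance, they may be constant. There is a smooth $\lambda$-strongly convex function $f$ with $\|\mathrm{grad}\,f\|\le Lr$ on which exact gradient descent diverges from some $\theta_0$.*

**Application to the Riemannian Barycenter Problem.** Let $\pi$ be a distribution with a finite second moment on a Hadamard manifold, and let $o$ be its barycenter. Take

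$$H_\theta=b^{-1}\textstyle\sum_{i=1}^b\mathrm{Exp}_\theta^{-1}(Y_i)+\varsigma Z_\theta,\tag{7}$$

where $Y_1,\dots,Y_b\sim\pi$ and the standard Gaussian vector $Z_\theta$ are independent. For $b=1$ and $\varsigma=0$, this is the inductive mean of Sturm (2003), whose steps are contractions when $\eta_n\le1$. Any $\varsigma>0$ changes the picture.

**Theorem 8.** *Assume A1(1), A3 and RM. Use the oracle (7) with $b\ge1$ and $\varsigma>0$, and fix any $\theta_0$. Then $\theta_n$ converges almost surely to the barycenter if and only if*

$$\textstyle\sum_n\Gamma_n\exp(-\Gamma_n)=\infty.$$

*Otherwise, $r_n\to\infty$ with positive probability.*

Thus $\eta_n=c/n$ gives convergence exactly when $c\le1$. If $\eta_n=n^{-1}(1+a/\log n)$ for large $n$, convergence holds exactly when $a\le2$.

## A Proofs of Section 2

Throughout, $\mathcal F_n=\sigma(X_1,\dots,X_n)$, and $C$ denotes a constant that may change from line to line.

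### A.1 Proof of Theorem 1

**Lemma 9.** *Assume A1($\beta$). For $v\in\mathrm T_\theta\Theta$, write $r=r(\theta)$, $u=u(\theta)$ and $r'=r(\mathrm{Exp}_\theta v)$.*

*(a) If $r\ge2$, then $r'\le r-\langle v,u\rangle+(4+\kappa)r^{\beta-1}\|v\|^2$.*

*(b) For every $R$ there is $A_R$ such that $r'^2\le r^2-2r\langle v,u\rangle+A_R\|v\|^2$ whenever $r\le R$.*

*Proof.* The function $\psi(t)=1/t+\kappa(1+t)^{\beta-1}$ satisfies $\psi'+\psi^2\ge\kappa^2(1+t)^{2\beta-2}$. Hessian comparison gives $\mathrm{Hess}\,r\le\psi(r)$ away from $o$, and $\mathrm{Hess}\,r^2\le2(1+\kappa r)$. On the cut locus, these hold in the barrier sense. By the first variation formula, the right derivative of $t\mapsto r(\mathrm{Exp}_\theta tv)$ at $0$ is at most $-\langle v,u\rangle$ when $\theta\neq o$.

(a) If $\|v\|\le r/2$, the geodesic stays at distance at least $r/2\ge1$ from $o$. There $\psi\le2(1+\kappa)r^{\beta-1}$, and we integrate twice. If $\|v\|>r/2$, then $r'-r+\langle v,u\rangle\le2\|v\|\le4\|v\|^2/r$.

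(b) If $\|v\|\le1$, integrate the bound on $\mathrm{Hess}\,r^2$. Otherwise, $r'^2-r^2+2r\langle v,u\rangle\le4R\|v\|+\|v\|^2\le(4R+1)\|v\|^2$. ∎

We may assume $R_0\ge2$. We use a shifted version of the Huberized distance of Durmus et al. (2021):

$$V=\{1+(r-R_0)_+^2\}^{1/2},\qquad W=V+R_0+\sigma/L.$$

Both functions are $1$-Lipschitz, and $\sigma+Lr\le LW$. The next lemma applies Taylor's formula only to an initial piece of the step, and the triangle inequality to the rest.

**Lemma 10.** *Assume A1($\beta$) and H1($L$). There are $\varepsilon_0,B>0$ such that, with $\bar\delta=\varepsilon_0W^{-\beta}$,*

$$\mathbb E\,V(\mathrm{Exp}_\theta\delta H_\theta)\le V(\theta)+B\delta^2\qquad\text{for }0\le\delta\le\bar\delta(\theta).\tag{8}$$

*For any function $\bar\delta\ge0$ satisfying (8), and any $\eta>0$,*

$$\mathbb E\,W(\mathrm{Exp}_\theta\eta H_\theta)\le W(\theta)+LW(\theta)\{\eta-\bar\delta(\theta)\}_++B\eta^2.\tag{9}$$

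*Proof.* Let $p=(r-R_0)_+/V\in[0,1]$ and $V'=V(\mathrm{Exp}_\theta v)$. Then

$$V'\le V+\frac{V'^2-V^2}{2V}\le V+p(r'-r)+\frac{\|v\|^2}{2V}.\tag{10}$$

If $p>0$, then $r\ge\max(2,V)$. So Lemma 9(a) gives $V'\le V-p\langle v,u\rangle+AV^{\beta-1}\|v\|^2$, with $A=5+\kappa$. Consequently,

$$\mathbb E\,V(\mathrm{Exp}_\theta\delta H_\theta)\le V-\delta p\langle h,u\rangle+AV^{\beta-1}\delta^2(\sigma^2+C_1g_+).$$

Take $\varepsilon_0=\{2(1+R_0)AC_1\}^{-1}$. If $r\ge R_0+1$, then $p\ge1/2$ and $r\le(1+R_0)V$, so $p\langle h,u\rangle\ge g/\{2(1+R_0)V\}$. This absorbs the term in $g_+$ when $\delta\le\varepsilon_0V^{-\beta}$. If $r<R_0+1$, then $p\langle h,u\rangle\ge0$ and $g_+\le r(\sigma+Lr)$ is bounded. This proves (8).

For (9), use (8) with $\delta=\min(\eta,\bar\delta)$. The points $\mathrm{Exp}_\theta\delta H_\theta$ and $\mathrm{Exp}_\theta\eta H_\theta$ are at distance at most $(\eta-\delta)\|H_\theta\|$, and $\mathbb E\|H_\theta\|\le LW$. ∎

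**Lemma 11.** *Let $a_n>0$ and $b_n,c_n\ge0$ be deterministic, with $\sum b_n<\infty$. Put $\varphi_n(x)=x+(a_nx-c_n)_+$. Let $(U_n)$ be non-negative and adapted, with $U_0$ deterministic and*

$$\mathbb E[U_n\mid\mathcal F_{n-1}]\le\varphi_n(U_{n-1})+b_n.$$

*If $c_n/a_n$ is non-decreasing and $\sum_nc_n\prod_{j\le n}(1+a_j)^{-1}=\infty$, then $\sup_nU_n<\infty$ almost surely.*

*Proof.* Let $F_n=\varphi_n\circ\dots\circ\varphi_1$. We first show that $x_n=F_n(x_0)$ is bounded for each $x_0\ge0$. If $a_nx_{n-1}\le c_n$ for some $n$, the sequence is constant from then on. Otherwise, with $P_n=\prod_{j\le n}(1+a_j)$, we have $x_n/P_n=x_0-\sum_{j\le n}c_j/P_j$ for all $n$. This is eventually negative, which is impossible.

Next, $F_n$ is a convex increasing bijection of $\mathbb R_+$ with slope at least $1$. Its inverse is concave, increasing and $1$-Lipschitz. By Jensen's inequality,

$$\mathbb E[F_n^{-1}(U_n)\mid\mathcal F_{n-1}]\le F_n^{-1}\{\varphi_n(U_{n-1})+b_n\}\le F_{n-1}^{-1}(U_{n-1})+b_n.$$

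By supermartingale convergence, $Y=\sup_nF_n^{-1}(U_n)$ is almost surely finite. Then $U_n\le F_n(Y)$, which is bounded. ∎

*Proof of Theorem 1.* If $\beta=0$, then (8) applies with $\delta=\eta_n$ for large $n$. So $V(\theta_n)+B\sum_{j>n}\eta_j^2$ is eventually a non-negative supermartingale, and the scheme is stable. The same argument covers the modified scheme of Section 2.1, because its step-size $\delta$ satisfies $\delta W(\theta_n)\le C\eta_{n+1}^{1/2}$.

If $\beta>0$, put $U_n=W(\theta_n)^\beta$. By (9), the concavity of $x^\beta$, and $W\ge1$,

$$\mathbb E[U_n\mid\mathcal F_{n-1}]\le U_{n-1}+\beta L(\eta_nU_{n-1}-\varepsilon_0)_++B\eta_n^2.$$

Lemma 11 applies with $a_n=\beta L\eta_n$ and $c_n=\beta L\varepsilon_0$, by (5). This proves stability.

For convergence, let $\tau_R$ be the first $n$ with $r_n>R$. On $\{n<\tau_R\}$, Lemma 9(b) gives

$$\mathbb E[r_{n+1}^2\mid\mathcal F_n]\le r_n^2-2\eta_{n+1}g(\theta_n)+C_R\eta_{n+1}^2.\tag{11}$$

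Apply the Robbins–Siegmund theorem to the stopped process. Almost surely on $\{\tau_R=\infty\}$, $r_n$ converges and $\sum\eta_{n+1}g(\theta_n)<\infty$. The limit is $0$, since $\sum\eta_n=\infty$. Finally, let $R\to\infty$. ∎

### A.2 Proof of Theorem 2

**Lemma 12.** *Assume A2($\beta$), and let $q\in(0,1)$. There are a complete totally geodesic submanifold $\Theta'\ni o$ of dimension at least $2$, a constant $D$, and random unit vectors $w_\theta\in\mathrm T_\theta\Theta'$, for $\theta\in\Theta'\setminus\{o\}$, with the following properties. First, $\mathbb E\,w_\theta=qu(\theta)$. Second, for every realization, if $r(\theta)\ge1$ and $s\ge0$, then*

$$r(\mathrm{Exp}_\theta sw_\theta)\ge r(\theta)+s-Dr(\theta)^{1-\beta}.$$

*Proof. Case (i).* Take $\Theta'=\Theta$ and $w_\theta=qu\pm(1-q^2)^{1/2}u^\perp$. Here $u^\perp$ is a Borel unit vector field orthogonal to $u$, and the sign is uniform.

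The function $\psi(t)=a(1+t)^{\beta-1}$ is finite at $0$ and satisfies $\psi'+\psi^2\le a^2(1+t)^{2\beta-2}$. By Hessian comparison, $\mathrm{Hess}\,r\ge\psi(r)$ on vectors orthogonal to $u$.

Write $r=r(\theta)$, and let $p(t)$ be the derivative of $r(\mathrm{Exp}_\theta tw_\theta)$. The geodesic is not radial, so $|p|<1$. We have $p(0)=-q$ and $p'\ge a(1+r+t)^{\beta-1}(1-p^2)$. Therefore

$$\operatorname{artanh}p(t)\ge-\operatorname{artanh}q+aI(t),\qquad I(t)=\int_0^t(1+r+x)^{\beta-1}dx.$$

Use $1-\tanh x\le2e^{-2x}$ and substitute $y=I(t)$. This gives

$$\int_0^\infty(1-p)\,dt\le C\int_0^\infty e^{-2ay}\{(1+r)^\beta+\beta y\}^{(1-\beta)/\beta}dy\le C(1+r)^{1-\beta},$$

which is the required bound.

*Case (ii).* We use the structure theory in Ballmann (1995, Chapters III and IV). Let $\Theta'$ be a non-flat irreducible de Rham factor of $\Theta$, embedded through $o$. A finite-index subgroup of the deck group preserves the factors. Hence the isometry group of $\Theta'$ acts cocompactly and satisfies the duality condition.

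By the rank rigidity theorem, either $\Theta'$ is a symmetric space of non-compact type, or it contains a geodesic bounding no flat half-plane. In the first case, it contains a totally geodesic plane of constant negative curvature through $o$, and we apply case (i) to that plane.

In the second case, the following facts hold (Ballmann, 1995, Section III.3).

- (F1) The boundary at infinity has a dense set of points $\xi$ that are joined to every other boundary point by a geodesic bounding no flat half-plane.
- (F2) If such a geodesic has endpoints $\zeta,\xi$, and $z_j\to\zeta$, $y_j\to\xi$, then the segments $[z_j,y_j]$ all meet a fixed compact set.

Fix $\delta\in(0,\pi/6)$ with $\cos3\delta\ge q$. Let $K$ be a compact set, countably many isometric images of which cover $\Theta'$. By compactness, there are $\xi_1,\dots,\xi_m$ as in (F1) such that, for every $x\in K$, the unit vectors $w_i(x)$ pointing to them are $\delta$-dense in angle.

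We claim that there is $D$ such that

$$\rho(z,x)+s-\rho(z,\mathrm{Exp}_xsw_i(x))\le D$$

whenever $x\in K$, $z\ne x$, $\angle_x(z,\xi_i)\ge\delta$ and $s\ge0$. Otherwise, the left side tends to infinity along some $x_j\to x$, $z_j$, $s_j$, with $i$ fixed. It is at most $2\min\{\rho(z_j,x_j),s_j\}$. So $y_j=\mathrm{Exp}_{x_j}s_jw_i(x_j)$ tends to $\xi_i$, and a subsequence of $z_j$ tends to a boundary point $\zeta\ne\xi_i$. The left side is also at most $2\rho(x_j,[z_j,y_j])$, which is bounded by (F1) and (F2). This contradiction proves the claim.

Given $\theta\in\Theta'\setminus\{o\}$, move it into $K$ by one of the chosen isometries, and let $z$ be the image of $o$. Discard the $w_i$ at angle less than $\delta$ from the direction of $z$. The remaining vectors are $3\delta$-dense, so their convex hull contains the ball of radius $\cos3\delta\ge q$. Transported back to $\theta$, they carry a probability distribution with mean $qu(\theta)$. Taking the weights of least Euclidean norm makes the choice Borel. ∎

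*Proof of Theorem 2.* Take $q=\lambda/L$. Set $H_\theta=Lr(\theta)w_\theta$ on $\Theta'\setminus\{o\}$, and $H_\theta=\lambda r(\theta)u(\theta)$ elsewhere. The iterates started in $\Theta'$ remain there. As long as $r_{n-1}\ge1$,

$$r_n\ge(1+L\eta_n)r_{n-1}-Dr_{n-1}^{1-\beta}.\tag{12}$$

Write $\Pi_n=\Pi_n(L)$. Since (5) fails, $S=\sum_{n\ge0}\Pi_n^{-\beta}$ is finite. Choose $\theta_0\in\Theta'$ with $r_0\ge2$ and $DS(r_0/2)^{-\beta}\le1/2$. If $r_j\ge r_0\Pi_j/2$ for all $j<n$, then (12) gives

$$\frac{r_n}{\Pi_n}\ge r_0\prod_{j<n}(1-Dr_j^{-\beta})\ge r_0\{1-DS(r_0/2)^{-\beta}\}\ge\frac{r_0}2.$$

By induction, $r_n\ge r_0\Pi_n/2$ for all $n$. ∎

## B Proofs of Section 3

Write $\theta=(t,y)\in\mathbb R^k\times\Theta_0$ and $\theta_n=(t_n,y_n)$, with $o=(0,o_0)$. Let $h^0,H^0$ be the $\Theta_0$-components of $h,H$, and let $d=\dim\Theta_0$. Then $y_{n+1}=\mathrm{Exp}_{y_n}\{\eta_{n+1}H^0_{\theta_n}(X_{n+1})\}$. Under MD1, the density of $H^0_\theta$ is at most $(2\pi\varsigma^2)^{-d/2}$.

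### B.1 Averages over Spheres

In the symmetric case we use Harish-Chandra's function, a classical tool for random walks on semisimple groups.

**Lemma 13.** *Assume A3. There are constants $\alpha,C>0$, $m\ge0$ and $c_0\in(0,1]$, norms $N$ on the tangent spaces of $\Theta_0$ with $c_0\|v\|\le N(v)\le\|v\|$, and functions $\Xi_z:\Theta_0\to(0,1]$ with the following properties. Put $\Phi_z(y)=N(\mathrm{Exp}_y^{-1}z)$. For all $y,z\in\Theta_0$ and $s\ge0$,*

$$e^{-\alpha\Phi_z(y)}\le\Xi_z(y)\le C\{1+\rho(z,y)\}^me^{-\alpha\Phi_z(y)},\tag{13}$$

$$\operatorname*{avg}_{\|v\|=s}\ e^{\alpha N(v)}\,\Xi_z(\mathrm{Exp}_yv)\le C(1+s)^m\,\Xi_z(y).\tag{14}$$

*The average is uniform on the sphere of $\mathrm T_y\Theta_0$. Under A3-(ii), $c_0=1$.*

*Proof.* In case (ii), take $N=\|\cdot\|$, $\alpha=a/4$, $m=0$ and $\Xi_z=e^{-\alpha\rho(z,\cdot)}$. The case $y=z$ is immediate. Otherwise, let $\phi$ be the angle between $v$ and the direction of $z$. Comparison with the hyperbolic law of cosines gives

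$$\cosh\{a\rho(z,\mathrm{Exp}_yv)\}\ge\sin^2(\phi/2)\cosh\{a(\rho(z,y)+s)\}.$$

So the quantity averaged in (14) is at most $2^{1/4}\sin(\phi/2)^{-1/2}\,\Xi_z(y)$. This is integrable on the sphere, since $d\ge2$.

In case (i), write $\Theta_0=G/K$, with $K$ the stabilizer of $z$. For $v\in\mathrm T_z\Theta_0$, let $N_0(v)$ be the half-sum of the positive roots, counted with multiplicity, evaluated at the conjugate of $v$ in the positive Weyl chamber. This equals one quarter of the trace norm of $\mathrm{ad}\,v$, so it is a $K$-invariant norm. Extend it by $G$-invariance. Let $\alpha$ be its maximum on unit vectors, and put $N=N_0/\alpha$. Then $\alpha\Phi_z(\mathrm{Exp}_zv)=N_0(v)$.

Let $\Xi_z$ be Harish-Chandra's spherical function. It satisfies $\Xi_z\le1$, the bounds (13), and

$$\int_K\Xi_z(gkg'z)\,dk=\Xi_z(gz)\,\Xi_z(g'z)\qquad(g,g'\in G);$$

see Gangolli and Varadarajan (1988, Section 4.6). By this identity and (13), the average in (14), taken over any orbit of the stabilizer of $y$, is at most $C(1+s)^m\Xi_z(y)$. Averaging over the orbits proves (14). ∎

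**Lemma 14.** *Assume A3 and MD1. Let $0<\eta\le\bar\eta$, $\theta=(t,y)$ and $y'=\mathrm{Exp}_y\eta H^0_\theta$.*

*(a) For every $\varepsilon>0$ there is $S=S(\eta,\varepsilon)$ such that, if $\|h^0(\theta)\|\ge S$, then $\mathbb E\,\Xi_z(y')^{1/2}\le\varepsilon\,\Xi_z(y)^{1/2}$ for all $z$.*

*(b) The defect $\Delta=\Phi_z(y)+\eta N(H_\theta^0)-\Phi_z(y')$ satisfies*

$$\mathbb E\,\Delta_+\le C\log\{2+\rho(z,y)+\mathbb E\|H_\theta^0\|\},$$

*with $C$ independent of $\theta,z,\eta$.*

*Proof.* Write $H=H_\theta^0$ and $\omega(v)=(1+\|v\|)^{-m-d-1}$. The density bound and (14), integrated in polar coordinates, give

$$\mathbb E[\omega(H)e^{\alpha\eta N(H)}\Xi_z(y')]\le C\,\Xi_z(y).\tag{15}$$

(a) By (15) and the Cauchy–Schwarz inequality,

$$\{\mathbb E\,\Xi_z(y')^{1/2}\}^2\le C\,\Xi_z(y)\,\mathbb E[(1+\|H\|)^{m+d+1}e^{-\alpha c_0\eta\|H\|}].$$

The last integrand is bounded and vanishes as $\|H\|\to\infty$. The variance of $H$ is uniformly bounded, so this expectation tends to $0$ uniformly as $\|h^0(\theta)\|\to\infty$.

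(b) By (13) and (15), $\mathbb E[\omega(H)e^{\alpha\Delta}]\le C\{1+\rho(z,y)\}^m$. Moreover,

$$\alpha\Delta_+\le\log\{1+\omega(H)e^{\alpha\Delta}\}+(m+d+1)\log(1+\|H\|).$$

Apply Jensen's inequality to both terms. ∎

### B.2 Proof of Theorem 4

Let $\varepsilon\le1/2$, let $S$ be given by Lemma 14(a), and let $\tau$ be the first $n$ with $\|h^0(\theta_n)\|<S$. By induction, for all $z$ and $n$,

$$\mathbb E[\Xi_z(y_n)^{1/2}\mathbf 1_{\{\tau\ge n\}}]\le\varepsilon^n\,\Xi_z(y_0)^{1/2}.\tag{16}$$

Summing over $n$ shows that $\Xi_{o_0}(y_n)\to0$ almost surely on $\{\tau=\infty\}$. By (13), the event $E=\{r_n\to\infty\}$ then occurs.

(a) The set $\{\|h\|<S\}$ is bounded, so $\Xi_o$ is bounded below on it. By (16), $\mathbb P(\tau<\infty)\le C\,\Xi_o(\theta_0)^{1/2}$. Hence there is $R$ such that $\mathbb P_\theta(E)\ge1/2$ whenever $r(\theta)\ge R$.

From any other point, the Gaussian term makes the step longer than $2R$ with probability bounded below. Thus $\inf_\theta\mathbb P_\theta(E)>0$. By Lévy's zero–one law, $\mathbb P_{\theta_n}(E)=\mathbb P(E\mid\mathcal F_n)\to\mathbf 1_E$. Therefore $\mathbb P(E)=1$.

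(b) Take $\varepsilon=e^{-2k(L\eta+1)}/2$. We first show that $\|h^0\|<S$ holds on a small set only. Suppose that $\theta=(t,y)$ and $\theta'=(t',y')$ both satisfy $r\le R$ and $\|h^0\|<S$, where $R\ge1$ and $|t-t'|\le1/R$. If $f$ is $\lambda$-strongly convex, then

$$\lambda\rho(\theta,\theta')^2\le\langle h(\theta),\mathrm{Exp}_\theta^{-1}\theta'\rangle+\langle h(\theta'),\mathrm{Exp}_{\theta'}^{-1}\theta\rangle\le2(\sigma+L)+2S\rho(\theta,\theta').$$

So $\rho(\theta,\theta')\le D$, with $D$ independent of $R$. It follows that the projection of $\{r\le R,\ \|h^0\|<S\}$ on $\Theta_0$ is covered by at most $CR^{2k}$ balls of radius $D$.

Now randomize the starting point. Take $t_0$ uniform in the unit ball and, independently, $y_0=\mathrm{Exp}_{o_0}v$ with $v$ uniform in $\{R\le\|v\|\le R+1\}$. By (14) and $\Xi_z\le1$, there is $c>0$ such that $\mathbb E\,\Xi_z(y_0)^{1/2}\le Ce^{-cR}$ for all $z$.

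Linear growth gives $\mathbb E\,r_n\le CRe^{L\eta n}$. With $T_n=R^2e^{(L\eta+1)n}$, Markov's inequality yields $\sum_n\mathbb P(r_n>T_n)\le C/R$.

On $\{\tau=n,\ r_n\le T_n\}$, the point $y_n$ is within distance $D$ of one of $CT_n^{2k}$ deterministic points $z$. For that point, $\Xi_z(y_n)\ge e^{-\alpha D}$. By (16) and a union bound,

$$\mathbb P(\tau<\infty)\le\frac CR+Ce^{-cR}\sum_n\varepsilon^nT_n^{2k}\le\frac CR+CR^{4k}e^{-cR}.$$

This is less than $1$ for large $R$. So $\mathbb P_\theta(E)>0$ on a set of positive volume. From any starting point, $\theta_1$ has an everywhere positive density, and hence $\mathbb P_{\theta_0}(E)>0$ for every $\theta_0$.

Finally, a stationary distribution $\mu$ would satisfy $\mathbb P_\mu(E)\le\mu(r>R)$ for all $R$, by Fatou's lemma. This would force $\mathbb P_\mu(E)=0$, a contradiction. ∎

### B.3 Proof of Theorem 5

**Lemma 15.** *Assume A3, MD1 and RM, and write $\Phi=\Phi_{o_0}$. Suppose that a vector field $F$ on $\Theta_0$ and a constant $\ell>0$ satisfy*

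$$\|h^0(t,y)-F(y)\|\le\sigma,\qquad N(F(y))\ge\ell\Phi(y),\qquad\|F(y)\|\le\sigma+L\rho(o_0,y).$$

*If $\sum_n\Gamma_ne^{-\ell\Gamma_n}<\infty$, then $r_n\to\infty$ with positive probability, for every $\theta_0$.*

*Proof.* Let $H_n^0$ be the $\Theta_0$-component of the oracle at step $n$, and let $\Delta_n$ be the corresponding defect. Then

$$\Phi(y_n)\ge(1+\ell\eta_n)\Phi(y_{n-1})-J_n,\qquad J_n=\eta_n\|H_n^0-F(y_{n-1})\|+(\Delta_n)_+.$$

Linear growth gives $\mathbb E\,\rho(o_0,y_n)\le C\{1+\Phi(y_0)\}e^{L\Gamma_n}$. By Lemma 14(b) and Jensen's inequality,

$$\mathbb E\,J_n\le C(1+\Gamma_n)\log\{2+\Phi(y_0)\}.$$

So $J=\sum_nJ_n/\Pi_n(\ell)$ satisfies $\mathbb E\,J\le C\log\{2+\Phi(y_0)\}$. Since $\Phi(y_n)/\Pi_n(\ell)\ge\Phi(y_0)-J$, Markov's inequality gives

$$\mathbb P\{\Phi(y_n)\ge\Phi(y_0)\Pi_n(\ell)/2\ \text{ for all }n\}\ge1-\frac{C\log\{2+\Phi(y_0)\}}{\Phi(y_0)}.$$

This is positive when $\Phi(y_0)$ is large. For a general $\theta_0$, the variable $\Phi(y_1)$ exceeds any given level with positive probability. We then apply the bound to the shifted step-size sequence. ∎

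Theorem 5 follows with $F=h$ and $\ell=c_0\lambda$, because $N(h)\ge c_0\lambda r\ge c_0\lambda\Phi$. ∎

## C Proofs for Section 4

### C.1 Proof of Corollary 6

(a) Condition (6) implies H1($L$), and (4) holds. So the scheme is stable by Theorem 1. Let $q=2\lambda/L<1$ and $P_n=\prod_{j\le n}(1-q/j)\asymp n^{-q}$. By (11), on $\{n<\tau_R\}$,

$$\mathbb E[r_{n+1}^2/P_{n+1}\mid\mathcal F_n]\le r_n^2/P_n+C_R(n+1)^{q-2}.$$

The errors are summable, so $r_n^2/P_n$ is almost surely bounded on $\{\tau_R=\infty\}$. Let $R\to\infty$.

(b) The oracle of Theorem 2 satisfies (6), so (4) must hold. Hence, for each $\varepsilon'>0$, we have $L\Gamma_n\le(1+\varepsilon')\log n$ infinitely often. For exact gradient descent, $r_n=r_0\prod_{j\le n}(1-\lambda\eta_j)\ge ce^{-\lambda\Gamma_n}$. The claim follows. ∎

### C.2 Proof of Proposition 7

We construct the trajectory first, and then the function. Fix a unit-speed geodesic line $\gamma$ with $\gamma(0)=o$, and a small $\delta\in(0,\pi/24)$. Let $x(t)$ be the point at distance $d_0$ from $\gamma$, on a fixed side, which projects to $\gamma(t)$. Let $\mathbf n(t)$ be the unit vector at $x(t)$ pointing to $\gamma(t)$. Take $d_0$ so large that all of $\gamma$ is seen from $x(t)$ within angle $\delta$ of $\mathbf n(t)$.

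Define $\theta_n=x(t_n)$, with $t_n$ increasing, by $\rho(\theta_n,\theta_{n+1})=L'\eta_{n+1}r_n$. Since $t_n\le r_n\le t_n+d_0$,

$$r_{n+1}\ge(1+L'\eta_{n+1})r_n-3d_0.$$

Write $\Pi_n=\Pi_n(L')$ and $S=\sum_n\Pi_n^{-1}$. The argument following (12) gives $r_n\ge r_0\Pi_n/2$ when $t_0$ is large. By monotonicity of the step-sizes,

$$\Pi_n^{-1}=\sum_{j>n}L'\eta_j\Pi_j^{-1}\le L'\eta_{n+1}S.$$

So every step has length at least $r_0/(2S)$. By increasing $t_0$, we can make all the gaps $t_{n+1}-t_n$ as large as we wish. In particular, the unit vector $w_n$ from $\theta_n$ to $\theta_{n+1}$ is within angle $2\delta$ of $\mathbf n(t_n)$.

Write $L'w_n-\lambda u(\theta_n)=m_n\nu_n$, with $m_n>0$ and $\|\nu_n\|=1$. For $\delta$ small, $\sup_nm_n<L-\lambda$, and $\nu_n$ is within angle $\pi/12$ of $\mathbf n(t_n)$. Let $K_n$ be the closed half-plane whose nearest point to $\theta_n$ is $\mathrm{Exp}_{\theta_n}\nu_n$. Choose a smooth convex function $\chi$ vanishing on $(-\infty,1/2]$, with $\chi'\le1$ and $\chi'(1)=1$. Define

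$$f=\lambda r^2/2+\sum_nm_nr_n\,\chi(\rho(\cdot,K_n)).$$

Each term of the series is smooth and convex.

Since $\tanh1<\cos(\pi/6)\tanh2$, every ray from $\theta_n$ within angle $\pi/6$ of $\nu_n$ lies in $K_n$ from time $2$ on. So the $n$-th term vanishes outside $P(t_n)$. Here $P(t)$ is the union of the ball of radius $2$ about $x(t)$ and the points seen from $x(t)$ at angle at least $\pi/12$ from $\mathbf n(t)$.

The closure of $P(t)$ at infinity misses both ends of $\gamma$. Hence its projection on $\gamma$ lies in $\gamma([t-T,t+T])$, where $T$ is independent of $t$ by translation invariance.

For large $t_0$, the sets $P(t_n)$ are therefore disjoint and locally finite, and $r\ge r_n-T-d_0$ on $P(t_n)$. It follows that $f$ is smooth and $\lambda$-strongly convex. On $P(t_n)$, again for large $t_0$,

$$\|\mathrm{grad}\,f\|\le\lambda r+m_n(r+T+d_0)\le Lr,$$

and $\|\mathrm{grad}\,f\|=\lambda r$ elsewhere. Finally,

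$$-\mathrm{grad}\,f(\theta_n)=r_n\{\lambda u(\theta_n)+m_n\nu_n\}=L'r_nw_n.$$

Thus $(\theta_n)$ is the gradient descent trajectory, and it diverges. ∎

### C.3 Proof of Theorem 8

On a Hadamard manifold, $\mathrm{Exp}_\theta^{-1}$ is $1$-Lipschitz. Hence $\xi=H_\theta-ru$ satisfies $\mathbb E\|\xi\|^2\le\sigma^2$, for some $\sigma$ independent of $\theta$. In particular, MD1 holds.

*Divergence.* Suppose that the series converges. Lemma 15 applies with $F(y)=\mathrm{Exp}_y^{-1}(o_0)$ and $\ell=1$.

*Convergence.* Suppose that the series diverges. For $Y\sim\pi$, the same Lipschitz property gives

$$2\langle\mathrm{Exp}_\theta^{-1}o,\mathrm{Exp}_\theta^{-1}Y\rangle\ge r^2+\rho(\theta,Y)^2-\rho(o,Y)^2.$$

Since $o$ is the barycenter, $g\ge r^2/2$. So H1(1) holds with $R_0=2$, after enlarging $\sigma$.

We show that (8) now holds on a longer range of $\delta$. Let $r$ be large and $\delta\le(\log r)/(4\kappa r)$. By Rauch's theorem, $\mathrm{Exp}_\theta$ is $e^{\kappa s}$-Lipschitz on the ball of radius $s$. If $\|\xi\|\le r$, this gives

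$$\rho(\mathrm{Exp}_\theta\delta H_\theta,\mathrm{Exp}_\theta\delta ru)\le e^{2\kappa\delta r}\delta\|\xi\|\le r^{1/2}\delta\|\xi\|.$$

If $\|\xi\|>r$, the distance is at most $3\delta\|\xi\|$, so the final bound still holds. Since $r(\mathrm{Exp}_\theta\delta ru)=(1-\delta)r$,

$$\mathbb E\,r(\mathrm{Exp}_\theta\delta H_\theta)\le r-\delta r+\delta\sigma r^{1/2}\le r-\delta r/2.$$

By (10), for large $r$,

$$\mathbb E\,V(\mathrm{Exp}_\theta\delta H_\theta)\le V-\delta r/4+\delta^2(r+\sigma)^2/(2V)\le V.$$

For bounded $r$, we use Lemma 10. As $W\ge\max(3,r)$, it follows that (8) holds with $\bar\delta=\varepsilon_1(\log W)/W$, for some $\varepsilon_1>0$. By (9), $U_n=W(\theta_n)$ satisfies

$$\mathbb E[U_n\mid\mathcal F_{n-1}]\le U_{n-1}+(\eta_nU_{n-1}-\varepsilon_1\log U_{n-1})_++B\eta_n^2.$$

When the positive part is non-zero, $U_{n-1}>\varepsilon_1/\eta_n$. We may therefore replace $\varepsilon_1\log U_{n-1}$ by $c_n=\varepsilon_1\{\log(\varepsilon_1/\eta_n)\}_+$. The ratio $c_n/\eta_n$ is non-decreasing. Since $n\eta_n^2\le\sum_j\eta_j^2$, we also have $c_n\ge c\log n$ for large $n$, with $c>0$.

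In the divergent series $\sum\Gamma_ne^{-\Gamma_n}$, the terms with $\Gamma_n>2\log n$ have a finite sum. Hence $\sum(\log n)e^{-\Gamma_n}=\infty$, and so $\sum c_n/\Pi_n(1)=\infty$. Lemma 11 gives stability. Convergence to $o$ then follows from (11) and $g\ge r^2/2$, as in the proof of Theorem 1. ∎
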